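# The Critical Speed of Re-optimization in Online Job Scheduling with General Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive online scheduling with job-dependent nondecreasing costs under the fractional objective. Our subject is the policy that recomputes an optimal schedule of the unfinished work at every arrival. Etesami showed that on a single machine it is $2K$-speed $2$-competitive for costs of curvature $K$ that satisfy a monotone substitute assumption, and asked whether the dependence on $K$ is tight. We show that this policy has a critical speed of $(1+o(1))K/\ln K$. For fixed $\epsilon\in(0,1)$ and large $K$, its competitive ratio at speed $(1-\epsilon)K/\ln K$ is unbounded, even for weighted $K$th powers of flow time. At speed $(1+\epsilon)K/\ln K$ its ratio is $1+o(1)$ for all costs that grow no faster than the $K$th power of a job's age, with no substitute assumption. For the convex costs in this class, the critical speed is exactly the positive root of $s^K=(s+1)^{K-1}$. The logarithmic saving disappears on two unrelated machines. There, for convex costs of curvature $K$, both re-optimization and Etesami's dispatching algorithm have unbounded ratio at every speed $1<s<K$. For the dispatching algorithm, this matches the known upper bound in the limit of short jobs. All our lower bounds concern these two algorithms, not arbitrary online algorithms.

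## I. Introduction

A natural way to schedule online is to act as though no further job will arrive. The scheduler computes an optimal plan for the work it has, follows it, and computes a new plan when a job appears. We call this policy REOPT. It needs no tuning and is defined for any cost functions. Its weakness is that it postpones a job for as long as its current plan says this is worthwhile. We ask how much speed augmentation [2] compensates for that weakness.

Etesami [1] analyzed REOPT when each job $j$ has its own cost function $g_j$. His bound depends on the curvature
$$K=1+\sup_{j,\;t>r_j}\frac{(t-r_j)g_j''(t)}{g_j'(t)},$$
where $r_j$ is the release time. He assumes that the costs are *monotone substitute*, meaning that a new job can only postpone the planned processing of the others. His proof then gives the ratio $s/(s-K)$ at every speed $s>K$ on a single machine. For unrelated machines with convex costs, he gives a dispatching algorithm, which we call INSERT. His proof shows that it is competitive at every speed $s>K\theta$, where $\theta\ge1$ measures how much a cost derivative can change over one job length. He asks whether the curvature bound is close to optimal and whether a matching lower bound exists.

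We settle this question for these two algorithms. On a single machine, the speed requirement of REOPT can be lowered by a factor of $(1+o(1))\ln K$ and no further. On unrelated machines, the requirement $s>K$ is necessary for both algorithms. Below these thresholds the ratio is infinite for each fixed $K$.

### A. Related Work

For costs $w_jg(t-r_j)$ with a common function $g$, highest density first (HDF) is $(2+\epsilon)$-speed $O(1/\epsilon)$-competitive. For arbitrary job-dependent costs, no algorithm is $O(1)$-speed $O(1)$-competitive. Both results are due to Im, Moseley and Pruhs [3]. Algorithms that are *scalable*, that is, competitive at every speed above $1$, are known for differentiable concave job-dependent costs [4] and for weighted $\ell_K$-norms of flow time [5], [6], [7]. For job-dependent costs of curvature $K$, the best published speed that we know for a ratio independent of $K$ is the linear bound of [1].

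Chen, Im and Petety [8] showed that following the residual optimum is scalable for weighted flow time whenever that optimum is supermodular. Our first example shows that this does not extend to any power $K>1$ of flow time, even on one machine. In speed scaling, the analogue of REOPT is the Optimal Available algorithm [9], whose exact ratio was found in [10]. Our single-machine instance borrows from its worst case the idea of arrivals that accumulate at one point in time.

Lemmas 3 and 4 below adapt the dual analysis of [1, Lemmas 4–6], using a lattice argument familiar from assignment markets [11]. The decomposition in Section V is a version of Riesz's rising sun construction [12]. The root of $s^K=(s+1)^{K-1}$ is the generalized golden ratio that also appears in weighted congestion games [13].

### B. Organization and Contributions

Section II gives the model, and Section III constructs the dual variables. Section IV gives the single-machine lower bounds, and Section V proves the upper bounds. Section VI treats unrelated machines, and Section VII concludes. Table 1 summarizes the results for $K>1$. In it,
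$$\ell_K=\frac1{(K+1)^{1/K}-1},$$
and $\Phi_K$ is the positive root of $s^K=(s+1)^{K-1}$. Both are $(1+o(1))K/\ln K$.

**Table 1.** Speeds $s>1$ at which the fractional competitive ratio is unbounded or finite. Bold entries are proved here.

| Algorithm, machines | Costs | Unbounded | Finite |
|---|---|---|---|
| REOPT, one | $w_j(t-r_j)^K$ | $\boldsymbol{s<\ell_K}$ | $\boldsymbol{s>\Phi_K}$ |
| REOPT, one | curvature $K$ | $\boldsymbol{s<\ell_K}$ | $\boldsymbol{s>\Phi_K+1}$ |
| REOPT, one | convex, growth exponent $K$ | $\boldsymbol{s<\Phi_K}$ | $\boldsymbol{s>\Phi_K}$ |
| REOPT, one | growth exponent $K$ | $\boldsymbol{s<\Phi_K}$ | $\boldsymbol{s>\Phi_K+1}$ |
| INSERT, two unrelated | convex, curvature $K$ | $\boldsymbol{s<K}$ | $s>K\theta$ [1] |
| REOPT, two unrelated | convex, curvature $K$ | $\boldsymbol{s<K}$ | not determined |

## II. Problem Formulation and Preliminary Results

An instance has finitely many jobs. Job $j$ has a release time $r_j$, a length $v_j>0$, and a continuous nondecreasing function $g_j$ on $[r_j,\infty)$ with $g_j(r_j)=0$. These are revealed at time $r_j$. As in [1], $g_j$ is the job's cost divided by its length. A schedule that processes job $j$ at rate $x_j(t)$ has *fractional cost*
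$$\sum_j\int_{r_j}^\infty g_j(t)x_j(t)\,dt .$$

The online machine has speed $1$, and the offline benchmark has speed $1/s$ with $s>1$. We write ALG for the online cost and OPT for the cost of an arbitrary fixed benchmark schedule. An algorithm is *$s$-speed $c$-competitive* if $\mathrm{ALG}\le c\,\mathrm{OPT}$ always holds. Its *critical speed* on a class of costs is the infimum of the $s_0\ge1$ such that its ratio is finite for every $s>s_0$.

**Definition 1.** For $K\ge1$, a cost $g_j$ has *growth exponent $K$* if $g_j(t)/(t-r_j)^K$ is nonincreasing on $(r_j,\infty)$.

Curvature at most $K$ implies growth exponent $K$. Indeed, it makes $g_j'(t)/(t-r_j)^{K-1}$ nonincreasing, and integration gives $(t-r_j)g_j'(t)\le Kg_j(t)$. The cost $w_j(t-r_j)^K$ has curvature exactly $K$.

> **Algorithm 1: REOPT** ([1, Algorithm 2])
>
> At each release time $\tau$, let $q_j$ be the remaining lengths of the alive jobs, and put $T=\tau+\sum_jq_j$. Compute a schedule of this work on $[\tau,T]$ with minimum fractional cost, called the *plan*. Follow it until the next release time.

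All our results hold however ties between optimal plans are broken.

It is convenient to view job $j$ as a continuum of *pieces* $u\in[0,v_j]$, with Lebesgue measure. Piece $u$ inherits a release time $r_u$ and a cost $g_u$ from its job. It is processed at time $C_u$ by the algorithm and at time $C_u^*$ by the benchmark. Thus $\mathrm{ALG}=\int g_u(C_u)\,du$ and $\mathrm{OPT}=\int g_u(C^*_u)\,du$. The pieces with $C_u^*$ in a set $S$ have measure at most $|S|/s$. We ignore null sets of pieces.

For $z>0$, define
$$\kappa(z)=(1+1/z)^K-1,\qquad \varphi(z)=1/\kappa(z).$$
The function $\kappa$ is strictly decreasing, and the two thresholds are characterized by
$$\kappa(\Phi_K)=\Phi_K,\qquad \kappa(\ell_K)=K .$$
The next lemma is proved in the Appendix.

**Lemma 1.** *The function $\varphi$ is increasing and convex, with $\varphi(0+)=0$. For $K>1$ we have $1<\ell_K\le\Phi_K\le K$. As $K\to\infty$, both $\ell_K$ and $\Phi_K$ are $(1+o(1))K/\ln K$.*

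## III. Dual Variables for the Residual Problem

**Definition 2.** Consider a schedule of the remaining work that fills $[\tau,T]$. A *price function* for it is a continuous $\beta:[\tau,\infty)\to[0,\infty)$, vanishing on $[T,\infty)$, such that each piece $u$ is processed at a minimizer of $g_u+\beta$ on $[\tau,\infty)$.

**Lemma 2.** *Every optimal plan has a price function. Conversely, if a schedule has a price function $\beta$, then it is optimal, and every optimal plan processes job $j$ only at minimizers of $g_j+\beta$.*

*Proof:* The residual problem is a transportation problem between a finite set and a compact interval, with continuous costs. By Kantorovich duality [14, Theorem 5.10], there are numbers $\alpha_j$ such that an optimal plan processes $j$ only where $\alpha_j-g_j(t)$ equals
$$\beta(t):=\max_k\,(\alpha_k-g_k(t)).$$
Add a common constant to the $\alpha_j$ so that $\beta(T)=0$, and set $\beta=0$ after $T$. Since the costs are nondecreasing, $\beta\ge0$ and $g_j+\beta\ge\alpha_j$ on $[\tau,\infty)$. So $\beta$ is a price function.

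Conversely, let $\alpha_j=\min(g_j+\beta)$. Every unit-speed schedule $x$ of the remaining work satisfies
$$\sum_j\int g_jx_j\ \ge\ \sum_j\int(g_j+\beta)x_j-\int\beta\ \ge\ \sum_jq_j\alpha_j-\int\beta. \tag{1}$$
A schedule with price function $\beta$ attains equality, so every optimal plan does too. ∎

The following comparison principle will be used twice.

**Lemma 3.** *Let $x'$ be an optimal plan on $[\tau,T']$ for remaining lengths $q'_j$, with price function $\beta'$. Let $x$ be a schedule that fills $[\tau,e]$ and processes at most $q_j'$ of each job $j$. Suppose that $\gamma:[\tau,\infty)\to\mathbb R$ is continuous, that $\gamma\le\beta'$ on $[e,\infty)$, and that each piece $u$ of $x$ is processed at a minimizer of $g_u+\gamma$. Then $\gamma\le\beta'$ everywhere.*

*Proof:* Put $\Delta=(\gamma-\beta')^+$ and
$$d_j=\inf(g_j+\beta'+\Delta)-\min(g_j+\beta')\ \ge0 .$$
If $x$ processes $j$ at time $t$, then
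$$\inf(g_j+\beta'+\Delta)\ge g_j(t)+\gamma(t)\ge\min(g_j+\beta')+\gamma(t)-\beta'(t),$$
so $d_j\ge\Delta(t)$. If $x'$ processes $j$ at time $t$, then $t$ minimizes $g_j+\beta'$, so $d_j\le\Delta(t)$. Integrating over the two schedules, and using $e\le T'$, gives
$$\int_\tau^e\Delta\ \le\ \sum_jq'_jd_j\ \le\ \int_\tau^{T'}\Delta\ =\ \int_\tau^e\Delta .$$
Hence for almost every $t\in[\tau,T']$, the value $\Delta(t)$ is one of the finitely many numbers $d_j$. Being continuous, $\Delta$ is constant on $[\tau,T']$. Since $\Delta(e)=0$, it vanishes. ∎

Let $\beta^t$ be the price function of the plan in force at time $t$, restricted to $[t,\infty)$. It is zero when no job is alive. At a release time, apply Lemma 3 with $x$ the remainder of the old plan and $\gamma$ its price function. This shows that *arrivals never lower prices*.

Define the *final price* $B(t)$ as the value at $t$ of the price function in force just before $t$. It has the following properties:

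- $B(t)=\beta^t(t)$ except at release times.
- $B(t')\ge\beta^t(t')$ for $t'>t$.
- $B$ is left-continuous and all its jumps are upward, so it is lower semicontinuous.
- $B$ has bounded support and vanishes while the machine is idle.

Put $H=\int B(t)\,dt$.

**Lemma 4.** $\mathrm{ALG}\le\mathrm{OPT}+H/s$.

*Proof:* At a release time $\tau$, let $R$ be the cost of the remainder of the old plan and $R'$ the cost of the new plan. Apply (1) with the price $\beta^\tau$ to both. It is an equality for the new plan, so
$$R'-R\le\sum_{j:\,r_j=\tau}v_j\min(g_j+\beta^\tau)\le\int_{r_u=\tau}\big(g_u(C_u^*)+B(C_u^*)\big)\,du .$$
The increments $R'-R$ sum to ALG, and $\int B(C_u^*)\,du\le H/s$. ∎

## IV. A Lower Bound for a Single Machine

In our instance, a single job creates a backlog. Ever shorter and more expensive jobs then arrive at exactly the benchmark's rate. The benchmark serves each of them at once. REOPT appends each of them to its backlog, which shrinks geometrically but does not empty. Every job then costs REOPT the same amount.

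We use negative times, which a translation removes. Fix $s>1$ and $\lambda\in(1/s,1)$. Let $G$ be a strictly increasing, locally Lipschitz convex function on $[-s,\infty)$ with $G(-s)=0$ and $G(-1)=1$. For each integer $n$, define
$$r_n=-s\lambda^n,\qquad v_n=\lambda^n(1-\lambda),\qquad g_n(t)=\lambda^{-n}G(t/\lambda^n),\qquad S_n=[-\lambda^n,-\lambda^{n+1}].$$
The *slot* $S_n$ has length $v_n$. Let $P_\lambda$ be a continuous function on $(-\infty,0)$ whose derivative equals $g_n'$ on each $S_n$. Then $G-P_\lambda$ is constant on $S_0$. We need the following condition.

> **(C)** On $[-s,-\lambda^2/s]$, the minimizers of $G-P_\lambda$ are exactly the points of $S_0$.

**Lemma 5.** *If (C) holds, then the ratio of REOPT at speed $s$ is at least $\frac{s-1}{s(1-\lambda)}$ on instances made of jobs $n=0,\dots,N$ and one job whose cost is a weighted $K$th power of its age.*

*Proof:* The extra job, called the *blocker*, has release time $-s$, length $s-1$ and cost $M(t+s)^K$. Its slot is $[-s,-1]$. We claim that if $M$ is large, independently of $N$, then REOPT runs every job in its slot.

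Let $P$ equal $P_\lambda$ on $[-1,0)$. Extend it continuously to $[-s,-1]$ so that its derivative there is that of the blocker's cost. Suppose the claim holds up to a release time $\tau$. The remaining parts of the slots of the released jobs fill an interval $[\tau,T]$. Put
$$\beta(t)=P(T)-P(\min\{t,T\}).$$
By Lemma 2, it suffices to show that, for each alive job, its cost plus $\beta$ is minimized exactly on the remaining part of its slot. Times after $T$ are excluded because the costs are strictly increasing.

Suppose job $j\ge0$ is alive, so that $\tau<-\lambda^{j+1}$. The last released job $n$ has $-s\lambda^n\le\tau$, and therefore $T=-\lambda^{n+1}<-\lambda^{j+2}/s$. Up to an additive constant,
$$g_j(t)-P_\lambda(t)=\lambda^{-j}(G-P_\lambda)(t/\lambda^j).$$
So (C) gives the assertion for $t\in[\max\{\tau,-1\},T]$.

For $t\in[\tau,-1)$, we have $P(-1)-P(t)\ge M(s-1)^{K-1}(-1-t)$. The number of jobs released before time $-1$ is bounded independently of $N$, and their costs are Lipschitz up to that time. Hence for large $M$ we get $g_j(t)-P(t)>g_j(-1)-P(-1)$, as required.

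Finally, while the blocker is alive we have $T<-\lambda/s$. For large $M$, the derivative of its cost exceeds $P'$ on $(-1,-\lambda/s)$. This proves the claim.

It follows that $\mathrm{ALG}\ge\sum_nv_n\lambda^{-n}G(-1)=(N+1)(1-\lambda)$. The benchmark runs job $n$ during $[r_n,r_{n+1}]$, which has length $sv_n$, at cost at most $(1-\lambda)G(-s\lambda)$. It runs the blocker from time $0$, at a cost independent of $N$. By convexity, $G(-s\lambda)\le s(1-\lambda)/(s-1)$. Now let $N\to\infty$. ∎

It remains to arrange (C) for $\lambda$ arbitrarily close to $1$. The limit $\lambda\to1$ is described by the functions
$$A(t)=\Big(\frac{t+s}{s-1}\Big)^K,\qquad D_\mu(t)=A(t)-1-\frac{\mu}{s-1}\Big(\frac1{|t|}-1\Big).$$

**Lemma 6.** *Let $K>1$, $0<\mu\le K$ and $\mu<\kappa(s)$. Then $D_\mu>0$ on $(-1,t_1]$ for some $t_1\in(-1/s,0)$. If $\mu=K$, then also $s<(K+1)/2$.*

*Proof:* On $(-s,0)$, the derivative $D_\mu'$ has the sign of $\rho(t)-\mu/K$, where
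$$\rho(t)=t^2\Big(\frac{t+s}{s-1}\Big)^{K-1}.$$
The function $\rho$ is strictly log-concave, has its maximum at $-2s/(K+1)$, and satisfies $\rho(-1)=1\ge\mu/K$. So on $(-1,0)$ the function $D_\mu$ first increases strictly, possibly on an empty interval, and then decreases. We have $D_\mu(-1)=0$ and $D_\mu(-1/s)=\kappa(s)-\mu>0$. This gives the first statement, by continuity at $-1/s$.

If $\mu=K$, the increasing phase can be nonempty only when $-2s/(K+1)>-1$. ∎

**Theorem 1.** *Let $K>1$. On a single machine, REOPT has unbounded competitive ratio*

*(a) at every speed $1<s<\ell_K$, for costs $w_j(t-r_j)^K$;*

*(b) at every speed $1<s<\Phi_K$, for convex costs of growth exponent $K$.*

*Proof:* By Lemma 5, it suffices to satisfy (C) for all $\lambda$ close to $1$. For such $\lambda$ we have $-\lambda^2/s\le t_1$, with $t_1$ as in Lemma 6.

*(a)* Take $G=A$, so that each $g_n$ is a weighted $K$th power of age. Since $s<\ell_K$, we have $K<\kappa(s)$, and Lemma 6 applies with $\mu=K$. Take $\lambda$ close enough to $1$ that $s/\lambda<(K+1)/2$, and put $t_0=-2s/(K+1)$. Then $t_0>-\lambda$.

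Up to a positive factor independent of $n$ and $t$, we have $g_n'(t)=\psi(s\lambda^n,t)$, where
$$\psi(p,t)=p^{-K-1}(p-|t|)^{K-1}.$$
This is strictly increasing in $p$ for $|t|<p\le(K+1)|t|/2$. We consider three ranges.

- Let $t\in(-s,-1)$ lie in $S_n$, with $n<0$. Then $|t|<s<s\lambda^n\le s|t|/\lambda<(K+1)|t|/2$, so $G'(t)<g_n'(t)$. Thus $G-P_\lambda$ decreases strictly on $[-s,-1]$.
- Let $t\in(-\lambda,t_0)$ lie in $S_n$, with $n>0$. Then $|t|<s\lambda^n<s<(K+1)|t|/2$, so $G'(t)>g_n'(t)$. Thus $G-P_\lambda$ increases strictly on $[-\lambda,t_0]$.
- As $\lambda\to1$, $P_\lambda'(t)\to K/((s-1)t^2)$ uniformly on $[-1,t_1]$. So $(G-P_\lambda)(t)-(G-P_\lambda)(-1)\to D_K(t)$ uniformly there. The limit is positive on the compact set $[t_0,t_1]$, if that set is nonempty.

Together these prove (C).

*(b)* We have $s<\Phi_K\le K$ and $\kappa(s)>\Phi_K>s$. Choose $\mu$ with $s<\mu<\min\{K,\kappa(s)\}$, put $c=\mu/(s-1)$, and define
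$$G(t)=\begin{cases}\dfrac{t+s}{s-1}, & -s\le t\le-1,\\[2mm] 1+c\,(1/|t|-1), & -1\le t\le-\lambda,\\[1mm] G(-\lambda)\Big(\dfrac{t+s}{s-\lambda}\Big)^K, & t\ge-\lambda .\end{cases}$$
Since $\mu<K$, the inequality $c/t^2<KG(t)/(t+s)$ holds at $t=-1$. It therefore holds on all of $S_0$ when $\lambda$ is close to $1$. Together with $c>1/(s-1)$, this shows that $G$ is convex and has growth exponent $K$. The same is then true of every $g_n$.

Here we may take $P_\lambda(t)=c/|t|$. On $[-s,-1]$, the function $G-P_\lambda$ is concave. Its value $-c/s$ at $-s$ exceeds its value $1-c$ at $-1$, because $\mu>s$. So on this interval it is minimized only at $-1$.

Choose $t_2\in(-1,t_1)$ with $c/t_2^2<K/(s-1)$. For $\lambda$ close to $1$, we have $G'(t)\ge K/(s-\lambda)>c/t^2$ on $(-\lambda,t_2]$. On $[t_2,t_1]$, the function $(G-P_\lambda)(t)-(G-P_\lambda)(-1)$ converges uniformly to $D_\mu>0$. This proves (C). ∎

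**Remark 1.** In these instances no arrival changes the planned processing of an earlier job. So the failure does not come from the reordering that the monotone substitute assumption rules out. In part (a) it is a failure of the policy itself, since HDF is scalable for those costs [5].

## V. Matching Upper Bounds for a Single Machine

By Lemma 4, we need to bound $H$. The analysis of [1] shows, in effect, that $H\le K\cdot\mathrm{ALG}$. This uses nothing about the benchmark's ability to process the same jobs. We use that ability as follows.

If a piece is processed when the price is high, then delaying it until the price has fallen would be expensive. If the piece is old compared with that delay, the growth condition shows that it is already expensive. And unless the benchmark is expensive too, the pieces must be old on average, because the benchmark is slow.

### A. Horizons

Assume throughout that the costs have growth exponent $K$ and that $H>0$. If $H=0$, Lemma 4 already gives $\mathrm{ALG}\le\mathrm{OPT}$.

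We use two choices of a function $\gamma^t$ on $[t,\infty)$: the final price $B$, or the current price $\beta^t$. For either choice, a piece $u$ processed at time $t=C_u$ satisfies
$$\gamma^t(t)=B(t),\qquad g_u(t')+\gamma^t(t')\ge g_u(t)+\gamma^t(t)\quad\text{for all }t'\ge t. \tag{2}$$

**Definition 3.** For $y>0$, let $e(t,y)$ be the smallest minimizer of $\gamma^t(t')+yt'$ over $t'\ge t$. A piece $u$ has *horizon* $h_u(y)=e(C_u,y)-C_u$ and *age* $a_u=C_u-r_u$. Put
$$E=\{(u,y):h_u(y)>0\},\qquad\Lambda=\iint_Ea_u\,du\,dy .$$

**Lemma 7.** *For either choice of $\gamma^t$, the function $h_u$ is nonincreasing, $\iint_Eh_u(y)\,du\,dy=H$, and $\Lambda<\infty$. Moreover,*
$$g_u(C_u+h_u(y))-g_u(C_u)\ \ge\ y\,h_u(y)+\int_y^\infty h_u(y')\,dy'. \tag{3}$$
*If $\Lambda\ge zH$ for some $z>0$ with $\kappa(z)<s$, then*
$$\mathrm{ALG}\le\frac{s}{s-\kappa(z)}\,\mathrm{OPT}. \tag{4}$$

*Proof:* Fix $u$, put $t=C_u$, and drop the subscript $u$. The function
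$$m(y)=\min_{x\ge0}\,\big(\gamma^t(t+x)+yx\big)$$
is concave, and $h(y)$ is a supergradient at $y$. So $h$ is nonincreasing and $m'=h$ almost everywhere. We have $m(0+)=0$, since $\gamma^t$ is nonnegative and eventually zero. Lower semicontinuity gives $m(\infty)=\gamma^t(t)$. Therefore
$$\int_y^\infty h=\gamma^t(t)-\gamma^t(t+h(y))-y\,h(y),\qquad\int_0^\infty h=B(t).$$
The first identity and (2) give (3). Integrating the second over all pieces gives $\iint_Eh=H$.

Suppose $h(y)>0$. By (3) and the growth condition, $y\,h(y)\le g(t)\,\kappa(a/h(y))$. Equivalently,
$$g(t)\ge y\,h(y)\,\varphi(a/h(y)).$$
The expression $x\varphi(a/x)=x/((1+x/a)^K-1)$ is nonincreasing in $x$. Hence $h(y')\varphi(a/h(y'))$ is nondecreasing for $y'\in(0,y]$, and its integral over that interval is at most $g(t)$. Take the supremum over $y$ and integrate over the pieces to get
$$\mathrm{ALG}\ \ge\ \iint_Eh_u(y)\,\varphi\big(a_u/h_u(y)\big)\,du\,dy .$$
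By Lemma 1, $z\le1+\varphi(z)/\varphi(1)$ for all $z>0$, so $\Lambda$ is finite. Jensen's inequality with weights $h_u(y)/H$ now gives $\mathrm{ALG}\ge H\varphi(\Lambda/H)$. If $\Lambda\ge zH$, then $H\le\kappa(z)\,\mathrm{ALG}$, and Lemma 4 gives (4). ∎

### B. General Cost Functions

**Theorem 2.** *Suppose all costs have growth exponent $K$. Let $\delta\in(0,1)$, and suppose that $z=(1-\delta)^2s-1$ is positive and satisfies $\kappa(z)<s$. Then on a single machine REOPT is $s$-speed $c$-competitive with*
$$c=\max\Big\{1+\frac1{\delta^2s},\ \frac{s}{s-\kappa(z)}\Big\}.$$
*In particular, its ratio is finite at every speed $s>\Phi_K+1$.*

*Proof:* Take $\gamma^t=B$ and fix $y$. If $t\le t'\le e(t,y)$, then $e(t',y)=e(t,y)$. So the set $\{t:e(t,y)>t\}$ is a countable disjoint union of intervals, on each of which $e(t,y)$ equals the right endpoint. We call these intervals *blocks*. The machine is busy throughout a block, since $B>0$ there.

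Consider a block $I$ with right endpoint $b$. The pieces processed in $I$ have measure $|I|$ and horizons $b-C_u$. Their horizons therefore integrate to $|I|^2/2$.

Call such a piece *late* if $C_u^*\ge b$, and let $V$ be the measure of the late pieces. Their horizons integrate to at least $V^2/2$.

The benchmark processes the other pieces before time $b$, at speed $1/s$. For each of them, $a_u+h_u(y)=b-r_u\ge b-C_u^*$. Hence the integral of $a_u+h_u(y)$ over the pieces of the block is at least
$$\frac s2(|I|-V)^2\ \ge\ \frac s2\Big((1-\delta)|I|^2-\Big(\frac1\delta-1\Big)V^2\Big).$$
Sum over the blocks and integrate over $y$. This gives
$$\Lambda+H\ \ge\ s\Big((1-\delta)H-\Big(\frac1\delta-1\Big)H_{\rm late}\Big), \tag{5}$$
where $H_{\rm late}$ is the integral of $h_u(y)$ over those $(u,y)\in E$ with $C_u+h_u(y)\le C_u^*$.

For each such pair, (3) gives $\int_y^\infty h_u\le g_u(C_u^*)$. For fixed $u$, let $y$ decrease to the infimum of these values, and then integrate over $u$. We obtain $H_{\rm late}\le\mathrm{OPT}$.

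If $\mathrm{OPT}\ge\delta^2H$, Lemma 4 gives the first term in $c$. Otherwise (5) gives $\Lambda\ge((1-\delta)^2s-1)H=zH$, and (4) gives the second term.

Finally, if $s>\Phi_K+1$, then $z>\Phi_K$ for small $\delta$. In that case $\kappa(z)<\Phi_K<s$. ∎

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $K\to\infty$. Consider either the costs of curvature at most $K$ or the costs of growth exponent $K$. On a single machine, REOPT is $(1+o(1))$-competitive at speed $(1+\epsilon)K/\ln K$. For all large $K$, its ratio is unbounded at speed $(1-\epsilon)K/\ln K$.*

*Proof:* For the upper bound, choose $\delta$ with $(1-\delta)^2(1+\epsilon)=1+\epsilon/2$. Then
$$\kappa(z)\le\exp(K/z)=K^{1/(1+\epsilon/2)+o(1)}=o(s),$$
and Theorem 2 applies. The lower bound follows from Theorem 1(a) and Lemma 1. ∎

**Remark 2.** By [1, Lemma 1], for $\epsilon\in(0,1]$ an $s$-speed $c$-competitive algorithm for the fractional objective yields a $(1+\epsilon)s$-speed $\frac{1+\epsilon}{\epsilon}c$-competitive algorithm for the integral objective, in which each job pays its full cost at its completion time. So for each fixed $\epsilon$ and large $K$, speed $(1+\epsilon)K/\ln K$ suffices for an $O(1/\epsilon)$ integral ratio.

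### C. The Exact Threshold for Convex Cost Functions

For convex costs we can remove the additive $1$ in Theorem 2. To do so we take $\gamma^t=\beta^t$, so that a horizon counts only work that has already been released. Fix $y$ and write $e(t)=e(t,y)$.

**Lemma 8.** *Suppose the costs are convex. Then $e(t)$ is nondecreasing in $t$. Moreover, if the plan at time $t$ processes job $j$ during $(t,e(t))$, then $e(t')>t'$ at every time $t'\ge t$ at which $j$ is unfinished.*

*Proof:* Consider the plan at time $t$, with $\beta=\beta^t$ and $e=e(t)$. If it processes $j$ at a time $p<e$, then
$$g_j(e)-g_j(p)\ge\beta(p)-\beta(e)>y(e-p).$$
If it processes $j$ at a time $p>e$, then
$$g_j(p)-g_j(e)\le\beta(e)-\beta(p)\le y(p-e).$$
By convexity,
$$g_j'(e-)>y\ \text{ if $j$ is planned before }e,\qquad g_j'(e+)\le y\ \text{ if $j$ is planned after }e. \tag{6}$$

Between arrivals, $e(t)$ is the smallest minimizer of a fixed function over a shrinking range, so it cannot decrease. Suppose that an arrival at time $\tau$ changes $(\beta,e)$ to $(\beta',e')$ with $e'<e$. Put $d=\beta'(e')+ye'-\beta(e)-ye$, and define
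$$\gamma(p)=\begin{cases}\beta(p)+d,&\tau\le p\le e,\\ \beta(e)+d-y(p-e),&p\ge e.\end{cases}$$
For $p\ge e$ we have $\gamma(p)+yp=\beta'(e')+ye'\le\beta'(p)+yp$, so $\gamma\le\beta'$ there.

The old plan fills $[\tau,e]$. For a job that it processes in this interval, (6) shows that $g_j+\gamma$ is increasing after $e$. So these pieces are processed at minimizers of $g_j+\gamma$, and Lemma 3 gives $\gamma\le\beta'$ everywhere. But $e$ is the smallest minimizer for the old price, so
$$\gamma(e')+ye'>\beta(e)+ye+d=\beta'(e')+ye'.$$
This contradiction proves that $e$ is nondecreasing.

For the second statement, we have $g_j'(e(t')+)\ge g_j'(e(t)-)>y$. By (6), the plan at time $t'$ does not process $j$ after $e(t')$. It must still process $j$, so $e(t')>t'$. ∎

**Theorem 3.** *Suppose all costs are convex and have growth exponent $K$. Let $s>\Phi_K$ and $\eta=\frac{s-\Phi_K}{s(\Phi_K+2)}$. Then on a single machine REOPT is $s$-speed $c$-competitive with*
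$$c=\max\Big\{1+\frac{K}{s\eta^K},\ \frac{s}{s-\Phi_K}\Big\}.$$
*Consequently, its critical speed on this class is exactly $\Phi_K$.*

*Proof:* For fixed $y$, let the *blocks* now be the connected components of $\{t:e(t)>t\}$. By Lemma 8 they are intervals of positive length. The machine is busy throughout each of them.

Fix a block with endpoints $b_0<b_1$, and let $\Omega$ be the set of pieces processed in it. Define
$$W(t)=|\{u\in\Omega:r_u\le t<C_u\}|,\qquad W^*(t)=|\{u\in\Omega:r_u\le t<C_u^*\}|.$$
For $t$ in the block, Lemma 8 shows that all the work planned in $(t,e(t))$ is completed within the block. Hence $e(t)-t\le W(t)$, and so
$$\int_\Omega h_u(y)\,du\le\int_{b_0}^{b_1}W. \tag{7}$$

The difference $X=W-W^*$ is the amount of $\Omega$ processed by the benchmark minus the amount processed by the algorithm. Put $X_0=X(b_0)\ge0$.

For $t\le b_0$ we have $W(t)\ge X(t)\ge X_0-(b_0-t)/s$. For $t$ in the block we have $X(t)\le X_0-(1-1/s)(t-b_0)$. Therefore
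$$\int_{-\infty}^{b_0}W\ \ge\ \frac{sX_0^2}{2}\ \ge\ (s-1)\int_{b_0}^{b_1}X .$$
Put $F_u=C_u^*-r_u$, so that $\int W^*=\int_\Omega F_u\,du$. Using (7), we obtain
$$\int_\Omega a_u\,du=\int_{-\infty}^{b_1}W\ \ge\ s\int_{b_0}^{b_1}W-(s-1)\int_{b_0}^{b_1}W^*\ \ge\ s\int_\Omega\big(h_u(y)-F_u\big)\,du .$$
Summing over the blocks and integrating over $y$ gives
$$\Lambda\ge sH-s\iint_EF_u\,du\,dy. \tag{8}$$

The pairs $(u,y)\in E$ with $F_u\le\eta(a_u+h_u(y))$ contribute at most $\eta(\Lambda+H)$ to the last integral. For any other pair, we have $C_u+h_u(y)<p$, where $p=r_u+F_u/\eta$. Then (3), convexity and the growth condition give
$$y\le g_u'(p-)\le\frac{Kg_u(p)}{p-r_u}\le K\eta^{1-K}\,\frac{g_u(C_u^*)}{F_u}.$$
So these pairs contribute at most $K\eta^{1-K}\mathrm{OPT}$. Substituting in (8),
$$(1+s\eta)\Lambda\ \ge\ s(1-\eta)H-sK\eta^{1-K}\,\mathrm{OPT}.$$

If $K\cdot\mathrm{OPT}\ge\eta^KH$, Lemma 4 gives the first term in $c$. Otherwise
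$$\frac{\Lambda}{H}\ge\frac{s(1-2\eta)}{1+s\eta}=\Phi_K .$$
Then (4), with $\kappa(\Phi_K)=\Phi_K$, gives the second term. The statement about the critical speed follows from Theorem 1(b) when $K>1$, and from $\Phi_1=1$ when $K=1$. ∎

**Example 1.** For convex costs of growth exponent $2$, the critical speed of REOPT is the golden ratio $(1+\sqrt5)/2$. For weighted squared flow time, it lies between $(1+\sqrt3)/2$ and $(1+\sqrt5)/2$.

## VI. A Lower Bound for Unrelated Machines

On machine $i$, job $j$ now has length $v_{ij}$, cost $\hat g_{ij}$, and scaled cost $g_{ij}=\hat g_{ij}/v_{ij}$. The parameter $\theta$ of [1] is the supremum of
$$\frac{g_{ij}(t+v)-g_{ij}(t)}{v\,g_{ij}'(t)}$$
over machines $i$, jobs $j$, times $t\ge r_j$ and job lengths $v$.

> **Algorithm 2: INSERT** ([1, Algorithm 3])
>
> Keep a plan for each machine. Let $\hat\beta_i(t)$ be the integral over $[t,\infty)$ of the derivative of the scaled cost of the job planned on machine $i$. When job $j$ arrives, let $\hat d_{ij}$ be the mean of $\hat g_{ij}$ over $[r_j,r_j+v_{ij}]$. Choose $i$ and $t\ge r_j$ to minimize the score
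> $$v_{ij}\hat\beta_i(t)+\hat g_{ij}(t)+\hat d_{ij}.$$
> Insert the whole job on machine $i$ at time $t$, and delay the work planned there after $t$ by $v_{ij}$.

By REOPT on unrelated machines we mean the policy that, at each release time, minimizes the fractional cost of the remaining work over all machines. It may split and migrate jobs.

The argument of Section V fails here, because the benchmark can process young pieces on another machine. The next example exploits this. Each machine becomes stuck with the jobs that suit the other one.

**Theorem 4.** *Let $1<s<K$ and $\theta_0>1$. On two unrelated machines, with smooth increasing convex costs of curvature at most $K$ and with $\theta\le\theta_0$, both INSERT and REOPT have unbounded competitive ratio at speed $s$. This holds against a nonmigratory benchmark.*

*Proof:* Choose $s'\in(s,K)$ and $\xi>0$ with $K/(1+\xi)>s'$. Define
$$f(a)=\frac{(a+\xi)^K-\xi^K}{(1+\xi)^K-\xi^K},\qquad\zeta=\frac{f'(1)}{s'}-1,\qquad M=\frac{f'(1)+f'(2)}{f'(0)} .$$
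Then $f$ is strictly convex and has curvature $K$. Also $f(1)=1$ and $f'(1)\ge K/(1+\xi)$, so $\zeta>0$. Since $f(a)\ge f'(0)a$, we have
$$Mf(a)+\frac{f'(1)}{s'}(1-a)^+\ \ge\ 1+\zeta+f'(2)\,a\qquad\text{for all }a\ge0. \tag{9}$$
Let $v=1/m$ for an integer $m$ so large that $vf'(2)<\zeta$ and $(1+v/\xi)^{K-1}\le\theta_0$.

*The instance.* At time $0$, first release $2m$ *blockers*. On either machine a blocker has length $v$ and cost $f'(3)\,t$. Then at each time $r=0,v,\dots,Nv$, release two *regular* jobs, one with each machine as its *home*. At home, a regular job has length $v$ and cost $f(t-r)$. On the other machine, it has length $v/s'$ and cost $Mf(t-r)$. The choice of $v$ ensures that $\theta\le\theta_0$.

We claim that both algorithms run the blockers on both machines throughout $[0,1]$, and run each regular job at home during its *slot* $[r+1,r+1+v]$.

In a plan of this form, put $p_i=v\hat\beta_i$. Then $-p_i'$ equals $f'(3)$ while blockers are planned. It lies in $[f'(1),f'(1+v)]$ while regular jobs are planned.

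*INSERT.* On a machine whose plan consists of blockers filling $[0,x]$, a new blocker has score $f'(3)\max\{x,t\}$ plus a constant. So it joins a shorter queue and leaves no gap. The blockers therefore fill $[0,1]$ on both machines.

When a regular job arrives at time $r$, by induction its home plan ends at $r+1$, and the other plan ends no earlier. Thus $p_i(r+a)\ge f'(1)(1-a)^+$ on both machines. By strict convexity, $f(a)+f'(1)(1-a)>1$ for $a<1$. So the home score is minimized only at $a=1$, where it is at most $1+f(v)<1+\zeta$. By (9), every score on the other machine is at least $1+\zeta$. The job is therefore placed in its slot.

*REOPT.* Suppose the claim holds up to a release time $\tau$. In the claimed plan, both machines are busy until $\tau+1+v$, and $p_1=p_2=:p$. Use $p/v$ as the price on both machines. By the inequality (1), applied with two machines, it suffices to identify for each alive job the pairs $(i,t)$ with $t\ge\tau$ that minimize
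$$\hat g_{ij}(t)+\frac{v_{ij}}{v}\,p(t).$$

For a blocker, these are exactly the times in $[\tau,1]$ on either machine.

For a regular job released at $r$, the home value decreases strictly before its slot, is constant on the slot, and increases strictly after it. Its minimum is
$$1+p(r+1)\le1+(\tau-r+v)f'(2).$$
By (9), its value on the other machine is at least $1+\zeta+(\tau-r)f'(2)$, which is larger. So every optimal plan has the claimed form.

*The costs.* Each regular job costs either algorithm at least $f(1)=1$. The benchmark runs each regular job at once on the machine that is not its home. This takes time $sv/s'<v$ and costs at most $Mf(v)$. A fraction $1-s/s'$ of each machine's time remains. In that time each machine completes $m$ blockers, at a cost bounded independently of $N$.

Letting $N\to\infty$, the ratio is at least $1/(Mf(v))$. This tends to infinity as $m\to\infty$, because $M$ does not depend on $m$. ∎

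The proof of [1, Theorem 4] gives INSERT a finite ratio for every $s>K\theta$. Theorem 4 therefore shows that its critical speed tends to exactly $K$ as $\theta$ decreases to $1$.

## VII. Conclusions and Future Directions

We have found how far the speed bounds of [1] can be improved for the algorithms proposed there. On a single machine, re-optimization needs speed $(1+o(1))K/\ln K$, and the monotone substitute assumption can be dropped. For convex costs of growth exponent $K$, the threshold is exactly $\Phi_K$. On unrelated machines, the factor $K$ cannot be reduced.

Some gaps remain. For weighted $K$th powers, we locate the critical speed only in $[\ell_K,\Phi_K]$. For growth exponent $K$ without convexity, we locate it only in $[\Phi_K,\Phi_K+1]$. We have not determined what happens at $s=\Phi_K$ itself. We also give no upper bound for REOPT on unrelated machines, and it would be interesting to know whether every speed above $K$ suffices there.

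## Appendix

***Proof of Lemma 1:*** Put $x=\ln(1+1/z)$, so that $z=1/(\exp(x)-1)$ and $\varphi=1/(\exp(Kx)-1)$. Then
$$\frac{d\varphi}{dz}=K\left(\frac{\sinh(x/2)}{\sinh(Kx/2)}\right)^2>0 .$$
Because $w\coth w$ is increasing for $w>0$ and $K\ge1$, this derivative is nonincreasing in $x$. It is therefore nondecreasing in $z$, so $\varphi$ is convex. Clearly $\varphi(0+)=0$.

For $K>1$ we have $\kappa(1)=2^K-1>K$, so $\ell_K>1$. Next,
$$(K-1)\ln(1+1/K)\le1-1/K\le\ln K,$$
which gives $\kappa(K)\le K$ and hence $\Phi_K\le K$. Then $\kappa(\Phi_K)=\Phi_K\le K=\kappa(\ell_K)$, so $\ell_K\le\Phi_K$.

The formula for $\ell_K$ gives $\ell_K\sim K/\ln K$. In particular, $\Phi_K\to\infty$. The equation $K\ln(1+1/\Phi_K)=\ln(1+\Phi_K)$ now gives $\Phi_K\ln\Phi_K\sim K$, and so $\Phi_K\sim K/\ln K$. ∎
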